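\documentclass[aip,cha,amsmath,amssymb,preprint]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A Short Proof of Resource-Weighted Adaptive Synchronization in
Hindmarsh--Rose Oscillator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Neurons that raise their own feedback gains in response to local disagreement
can synchronize even when their fixed coupling is weak. Li, He, Bi, and Zhang
proved this for identical Hindmarsh--Rose oscillators on a finite connected
undirected graph. In their model the gains start from nonnegative values, and
their growth is weighted by a positive stationary resource field and by a
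factor $e^{\mu t}$, $\mu>0$. We give a short, self-contained proof of their
theorem under the same hypotheses. Once the neuronal states are known to be
bounded, the whole intrinsic current can be treated as an arbitrary bounded
input. One scalar inequality then shows that the voltage differences are
$O(e^{-\mu t/6})$, and the recovery variables follow because they obey stable
linear equations. The proof uses no Lyapunov function for the full state, no
estimate of differences of the intrinsic current, and no eigenvalue of the
graph. It also applies when the coefficients of the voltage equation vary from
neuron to neuron, provided that each cubic term is restoring and the recovery
equations are common to all neurons.
\end{abstract}

\maketitle

\begin{quotation}
An adaptive gain records the disagreement that its neuron has accumulated.
Only a limited amount of disagreement can therefore occur while the gain is
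below a given level. Above that level, a bounded current has little effect
against the feedback. Balancing these two facts proves synchronization of the
voltages with no knowledge of the current beyond its boundedness.
\end{quotation}

\section{Introduction}

Synchronization of chaotic oscillators is usually established by comparing the
rate at which two trajectories separate with the rate at which coupling brings
them together. For Hindmarsh--Rose (HR) neurons \cite{HR} with fixed diffusive
coupling, this comparison gives synchronization when the algebraic
connectivity of the network exceeds a threshold. Steur, Tyukin, and Nijmeijer
\cite{STN} derive such a result from boundedness of the states and stability
of the recovery dynamics.

Adaptive coupling removes the need to know the threshold. Yu \textit{et al.}
\cite{Yu} tune coupling weights from local information, and Kim and De Persis
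\cite{KD} use one gain per node for systems that satisfy an incremental
passivity inequality. For a single plant, adaptation has also been used to
enforce exponential decay \cite{Logemann,SZK} and to reject disturbances
\cite{IR}. In networks, Stoorvogel \textit{et al.} \cite{SSN} obtain adaptive
synchronization to a prescribed accuracy under bounded disturbances. Lee,
Trenn, and Shim \cite{LTS} obtain asymptotic synchronization of nonidentical
scalar agents with a different high-gain law, known as funnel coupling.

The closest work is that of Li \textit{et al.} \cite{Li}, in which the growth
of each gain in an HR network is weighted by a stationary resource share and
by $e^{\mu t}$. Their main result (Theorem~3.4 there) is complete
synchronization on every connected undirected graph. The proof first
constructs an invariant box. It then differentiates a weighted energy of the
three neuronal variables and the gains, estimates the cubic, quadratic, and
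mixed terms, and absorbs them using the algebraic connectivity. We know of no
other proof of this theorem.

Here we show that the comparison between separation and coupling can be
omitted. We keep the setting of Li \textit{et al.}: a finite connected
undirected graph, a constant positive resource field, nonnegative initial
gains, $\mu>0$, and the usual signs of the HR parameters. Let $Q$ be half the
sum of the squared voltage differences over the edges. Using only a bound on
the neuronal states, we obtain
\[
Q(t)\le C\left[K^{-1}+(1+K^2)e^{-\mu t}\right]
\qquad\text{for all }K>0,\ t\ge0,
\]
with $C$ independent of $K$ and $t$. The number $K$ is an auxiliary gain
level. The usual argument fixes it above a stability threshold, and most of
the work goes into showing that a threshold exists. We instead take
$K=e^{\mu t/3}$ in the final inequality.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:proof}
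contains the entire proof. Section~\ref{sec:further} compares it with earlier
arguments and records two consequences of the method.
Section~\ref{sec:conclusion} gives a brief summary.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Graph Notation}

Let $G=(V,E)$ be a connected undirected graph on $V=\{1,\dots,N\}$, $N\ge2$,
with adjacency matrix $A=[a_{ij}]$, degrees $k_i\ge1$, and Laplacian
$L=\operatorname{diag}(k_i)-A$. For $x\in\mathbb R^N$, define the local and
total disagreement by
\[
\eta_i=x_i-\frac1{k_i}\sum_j a_{ij}x_j,
\qquad
Q=\frac12x^\top Lx=\frac12\sum_{\{i,j\}\in E}(x_i-x_j)^2 .
\]
Since $(Lx)_i=k_i\eta_i$ and $L$ is symmetric, every differentiable curve
$x(t)$ satisfies
\begin{equation}\label{eq:Q}
Q=\frac12\sum_i k_i\eta_ix_i,
\qquad
\dot Q=\sum_i k_i\eta_i\dot x_i .
\end{equation}

\subsection{Neuronal Dynamics}

Neuron $i$ has state $X_i=[x_i,y_i,z_i]^\top$ and control input $u_i$. The
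network equations are
\begin{equation}\label{eq:HR}
\begin{aligned}
\dot x_i&=f(X_i)-\sigma k_i\eta_i+u_i,\\
\dot y_i&=-y_i+c-d_0x_i^2,\\
\dot z_i&=-rz_i+rs_0(x_i+x_0),
\end{aligned}
\end{equation}
with intrinsic current
\[
f(X_i)=y_i-ax_i^3+bx_i^2-z_i+I_{\rm ext}.
\]
The parameters $a,d_0,r,s_0,\sigma$ are positive, and $b,c,x_0,I_{\rm ext}$
are real.

Both recovery equations have the form $\dot v=-\lambda v+w(t)$ with
$\lambda>0$, so that
\begin{equation}\label{eq:linear}
v(t)=e^{-\lambda t}v(0)+\int_0^te^{-\lambda(t-s)}w(s)\,ds .
\end{equation}
In particular, $|v(t)|\le|v(0)|+\lambda^{-1}\max_{[0,t]}|w|$, and $v$ decays
exponentially whenever $w$ does.

\begin{definition}
The network synchronizes completely if $X_i(t)-\bar X(t)\to0$ for every $i$,
where $\bar X=N^{-1}\sum_jX_j$.
\end{definition}

\subsection{Stationary Resource Field}

The resource moves on a second connected undirected graph on $V$, with
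adjacency matrix $[b_{ij}]$ and transition probabilities
$\pi_{ij}=b_{ij}k_j^\alpha/\sum_lb_{il}k_l^\alpha$, where
$\alpha\in\mathbb R$. As in the theorem of Li \textit{et al.}, it is held at
its stationary distribution $p^*$, a probability vector with
$p_j^*=\sum_i\pi_{ij}p_i^*$. Some entry of $p^*$ is positive, and the
inequality $p_j^*\ge\pi_{ij}p_i^*$ carries positivity along every transport
edge. Hence all entries are positive. We need no other property of $p^*$, and
from now on it may be any constant positive vector.

\section{Adaptive Synchronization}\label{sec:proof}

The feedback law of Li \textit{et al.} is
\begin{equation}\label{eq:law}
u_i=-d_i\eta_i,
\qquad
\dot d_i=\gamma_ie^{\mu t}\eta_i^2,
\qquad
d_i(0)\ge0,
\qquad i=1,\dots,N,
\end{equation}
where $\mu>0$, $\delta_i>0$, and $\gamma_i=\delta_ip_i^*>0$. The gains $d_i$
are nondecreasing and therefore nonnegative. Below, constants, including those
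in $O(\cdot)$, may depend on the graph, the parameters, and the initial data.

We begin with boundedness. The idea, also used by Li \textit{et al.}, is that
coupling cannot push the voltage of largest modulus farther out.

\begin{lemma}\label{lem:bounded}
Every solution of \eqref{eq:HR} and \eqref{eq:law} exists for all $t\ge0$, and
the states $X_i(t)$ are bounded.
\end{lemma}

\begin{proof}
The equations are locally Lipschitz in the state, so there is a unique maximal
solution. Take $R>1+\max_j|x_j(0)|$. Suppose that $\max_j|x_j|$ reaches $R$,
for the first time at $t=\tau$ and at node $i$. At that time
$x_i\dot x_i\ge0$. Also $x_i\eta_i\ge0$, because $|x_j|\le|x_i|$ for all $j$.
By \eqref{eq:linear}, $|y_i(\tau)|+|z_i(\tau)|\le C_1R^2$. Hence, at $t=\tau$,
\[
0\le x_i\dot x_i\le x_if(X_i)\le-aR^4+C_2R^3,
\]
where $C_1$ and $C_2$ do not depend on $R$ or $\tau$. This is impossible for
$R>C_2/a$. Thus the voltages are bounded on the maximal interval, and by
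\eqref{eq:linear} so are the recovery variables. Finally,
$\dot d_i=O(e^{\mu t})$, so no component escapes in finite time.
\end{proof}

The main step concerns the feedback law alone and does not involve the HR
equations.

\begin{lemma}\label{lem:key}
Let $x:[0,\infty)\to\mathbb R^N$ be a bounded solution of
$\dot x_i=g_i(t)+u_i$ under the feedback \eqref{eq:law}, where the $g_i$ are
any bounded continuous functions. Then $Q(t)=O(e^{-\mu t/3})$, with a constant
that also depends on the bounds for $x$ and $g$.
\end{lemma}

\begin{proof}
The functions $h_i=g_i+\mu x_i/2$ are bounded. For every constant $K>0$,
Eq.~\eqref{eq:Q} and the inequality $h\eta\le h^2/(4K)+K\eta^2$ give
\begin{equation}\label{eq:diff}
\dot Q+\mu Q
=\sum_ik_i\bigl(h_i\eta_i-d_i\eta_i^2\bigr)
\le\sum_ik_i\left[\frac{h_i^2}{4K}+(K-d_i)\eta_i^2\right].
\end{equation}
By \eqref{eq:law} and $0\le d_i(0)\le d_i(t)$,
\begin{equation}\label{eq:gain}
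\int_0^te^{\mu s}(K-d_i)\eta_i^2\,ds
=\frac1{\gamma_i}\int_{d_i(0)}^{d_i(t)}(K-\xi)\,d\xi
\le\frac{K^2}{2\gamma_i}.
\end{equation}
Multiplying \eqref{eq:diff} by $e^{\mu t}$ and integrating, we obtain
\begin{equation}\label{eq:main}
e^{\mu t}Q(t)\le Q(0)
+\frac1{4K}\int_0^te^{\mu s}\sum_ik_ih_i^2\,ds
+K^2\sum_i\frac{k_i}{2\gamma_i}.
\end{equation}
The integral is $O(e^{\mu t})$. The solution does not depend on $K$, and
\eqref{eq:main} holds for every pair $(t,K)$. For a given $t$ we may therefore
choose $K=e^{\mu t/3}$, which makes the right-hand side $O(e^{2\mu t/3})$.
\end{proof}

We can now prove the theorem of Li \textit{et al.}

\begin{theorem}\label{thm:sync}
Consider the network \eqref{eq:HR} on a finite connected undirected graph,
with $a,d_0,r,s_0,\sigma>0$, under the feedback \eqref{eq:law} with any
$p^*\in\mathbb R_{>0}^N$, $\delta_i>0$, $\mu>0$, and $d_i(0)\ge0$. For all
initial neuronal states, the solution exists on $[0,\infty)$, the $X_i$ are
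bounded, and
\[
\lim_{t\to\infty}\|X_i(t)-X_j(t)\|_2=0,
\qquad
\lim_{t\to\infty}\|X_i(t)-\bar X(t)\|_2=0
\]
for all $i,j$. The convergence is exponential, and
$x_i-x_j=O(e^{-\mu t/6})$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:bounded} gives existence and boundedness, so
Lemma~\ref{lem:key} applies with $g_i=f(X_i)-\sigma k_i\eta_i$. On each edge,
$|x_i-x_j|\le\sqrt{2Q}$. Summing along a path gives
$x_i-x_j=O(e^{-\mu t/6})$ for all $i,j$. The differences $v=y_i-y_j$ and
$\zeta=z_i-z_j$ satisfy
\begin{equation}\label{eq:recovery}
\dot v=-v-d_0(x_i+x_j)(x_i-x_j),
\qquad
\dot\zeta=-r\zeta+rs_0(x_i-x_j).
\end{equation}
Both forcing terms decay exponentially, and by \eqref{eq:linear} so do $v$ and
$\zeta$. Finally, $X_i-\bar X=N^{-1}\sum_j(X_i-X_j)$.
\end{proof}

\section{Comparison and Further Results}\label{sec:further}

The proof of Theorem~\ref{thm:sync} is complete and uses nothing from this
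section.

\subsection{Relation to Earlier Arguments}

Several ingredients are known. Lemma~\ref{lem:bounded} is a condensed form of
the invariant-box argument of Li \textit{et al.} \cite{Li}, and a similar
extremal-node argument appears in the work of Lee \textit{et al.} \cite{LTS}
The form $x^\top Lx$ and an auxiliary gain level are standard in adaptive
synchronization \cite{KD,Li}. Equation~\eqref{eq:gain} is the integrated
version of the usual term $(d_i-K)^2$, and the change of variable from time to
gain is classical in high-gain adaptive control \cite{WB}. Stability of the
recovery dynamics is central to the work of Steur \textit{et al.} \cite{STN},
and the use of high gain against bounded terms has the precedents cited in the
Introduction \cite{IR,SSN,LTS}.

The simplification comes from keeping $K$ free in \eqref{eq:main} and
optimizing it at each time. The established route, whether in the explicit
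form of Li \textit{et al.} or in the abstract form that Kim and De Persis
\cite{KD} give for $\mu=0$, must also rule out finite-time escape. For HR
neurons it needs three further steps:
\begin{enumerate}
\item choosing an energy for the differences of all three variables;
\item proving a dissipation inequality for it, by estimating the cubic,
quadratic, and mixed terms;
\item absorbing the remaining growth through
$x^\top L^2x\ge\lambda_2(L)\,x^\top Lx$ and a sufficiently large gain level.
\end{enumerate}
The second step can be streamlined by absorbing the quadratic terms into the
cubic one, as in the semipassivity computation for HR neurons \cite{STN}, but
all three steps remain. Our proof replaces them with the single completed
square in \eqref{eq:diff} and the linear equations \eqref{eq:recovery}. In
particular, no spectral inequality is needed because, by \eqref{eq:Q}, the
term $\mu Q$ only adds the bounded quantity $\mu x_i/2$ to the input.

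\subsection{Nonidentical Neurons}

The proof never compares the intrinsic currents of two neurons. It therefore
applies even when the synchronization manifold is not invariant.

\begin{corollary}
Theorem~\ref{thm:sync} remains true if, in the voltage equation of neuron $i$,
the quantities $a$, $b$, and $I_{\rm ext}$ are replaced by $a_i>0$,
$b_i\in\mathbb R$, and a bounded continuous function $I_i(t)$. The parameters
$c,d_0,r,s_0,x_0$ must remain common to all neurons.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:bounded} holds with $a=\min_ia_i$. The functions
$g_i$ are again bounded and continuous, and \eqref{eq:recovery} is unchanged.
\end{proof}

We do not claim that the gains stay bounded.

\subsection{Rate of Convergence}

The theorem of Li \textit{et al.} states no rate. Their proof, with the best
choice of its auxiliary constant, bounds the squared error by
$O(e^{-\rho_0t})$, where $\rho_0=\min\{\mu,\tfrac12,2r\}$. For identical
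neurons, a second use of \eqref{eq:main} gives a comparable estimate.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:sync},
$\|X_i-X_j\|_2^2=O(e^{-\rho t})$ for all $i,j$ and every
$0<\rho<\min\{\mu,2,2r\}$.
\end{proposition}

\begin{proof}
Put $S(t)=1+\max_{0\le s\le t}e^{\rho s}Q(s)$, and let $C$ denote positive
constants independent of $s$, $t$, and $K$. Summing along paths and then
applying \eqref{eq:linear} to \eqref{eq:recovery}, with
$\rho/2<\min\{1,r\}$, we get
\begin{equation}\label{eq:S}
\|X_i(s)-X_j(s)\|_2^2\le CS(t)e^{-\rho s},\qquad 0\le s\le t .
\end{equation}
Since $f$ is Lipschitz on bounded sets, a bound of the same form holds for the
square of
\[
h_i-h_1=f(X_i)-f(X_1)-\sigma(k_i\eta_i-k_1\eta_1)+\tfrac\mu2(x_i-x_1).
\]
Because $\sum_ik_i\eta_i=0$, we may replace $h_i$ by $h_i-h_1$ in
\eqref{eq:diff}, and hence in \eqref{eq:main}. Multiplying the result by
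$e^{-(\mu-\rho)t}\le1$ gives
\[
e^{\rho t}Q(t)\le Q(0)+\frac CK S(t)+CK^2 .
\]
The right-hand side is nondecreasing in $t$, so it also bounds $S(t)-1$.
Taking $K=2C$ shows that $S$ is bounded, and \eqref{eq:S} finishes the proof.
\end{proof}

The supremum of these exponents is at least $\rho_0$. When it equals $\rho_0$,
the proposition gives every smaller exponent but does not assert the bound at
the endpoint.

\section{Conclusion}\label{sec:conclusion}

We have proved the synchronization theorem of Li \textit{et al.} under its
original hypotheses, from two properties of the HR network: its neuronal
states are bounded, and its recovery variables obey common stable linear
equations driven by the voltage. On a finite connected undirected graph, the
feedback law with $\mu>0$ and nonnegative initial gains then forces
exponential synchronization. The stationary resource field enters the estimate
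\eqref{eq:main} explicitly only through the constant
$\sum_ik_i/(\delta_ip_i^*)$, which explains why any positive allocation
suffices.

\end{document}
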